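\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{One neural network for all activation functions:\\
affine substitutions and compact operators on $L_p(\R^n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small We determine when finite linear combinations of the substitutions $f\mapsto f(M\cdot-\theta)$ approximate compact operators on $L_p(\R^n)$, $1<p<\infty$, in operator norm. With real or rational matrices $M$ this happens if and only if $n\ge2$. With integer matrices of determinant one it happens if and only if $n\ge3$ and $1+\frac1n<p<n+1$. For neural networks, these are exactly the cases in which all weights and biases can be fixed before the activation function is known, so that one network approximates the target for every normalized activation function in a ball of $L_p(\R^n)$.\\
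\noindent{\em Key Words:} Neural networks, universal approximation, affine-invariant subspaces, compact operators, spectral gap, space of lattices.\\
{\em MSC2020 Math Subject Classifications:} Primary: 41A30, 47L10; Secondary: 68T07, 22E40, 42B15.}
\end{abstract}

\section{Introduction and main results}

This paper concerns the order of the quantifiers in universal approximation. The classical theorems start from an activation function and then produce a network. We ask whether the network can be produced first.

The approximation theorems of \cite{cybenko} and \cite{PS91} impose conditions on the activation function. Probst and Schneider \cite{PS} showed that in $L_2$ none are needed. Combining Wiener's description of translation-invariant subspaces with the ergodicity of $\GL(\Q,n)$ on $\R^n$, they proved that $L_2(\R^n)$ has no non-trivial closed affine-invariant subspace. Thus for each nonzero $f\in L_2(\R^n)$ the functions
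\begin{equation}\label{eq:net}
Af(x)=\sum_{i=1}^N\lambda_i f(M_ix-\theta_i),\qquad M_i\in\GL(\R,n),\ \theta_i\in\R^n,
\end{equation}
are dense. As they point out, for $n=1$ the same holds in $L_p$, $1<p<\infty$, by \cite{aleksandrov}. For $n=1$ the sum \eqref{eq:net} is a network with one hidden layer. For $n\ge2$ it is a network of radial basis type with an arbitrary profile $f\colon\R^n\to\R$.

The parameters obtained in this way depend on $f$. If they are to serve many $f$ at once, linearity forces us to normalize $f$, and we do so by a single linear condition. Throughout, $1<p<\infty$, $\frac1p+\frac1q=1$ and $\langle f,h\rangle=\int fh$. We call a group $\cW\subseteq\GL(\R,n)$ \emph{uniformly universal} in $L_p(\R^n)$ if for all real $g\in L_p(\R^n)$, all real $h\in L_q(\R^n)\setminus\{0\}$ and all $\epsilon>0$ there is one choice of $N$, $\lambda_i\in\R$, $M_i\in\cW$ and $\theta_i\in\R^n$ such that
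\begin{equation}\label{eq:unif}
\Big\|\sum_{i=1}^N\lambda_if(M_i\cdot-\theta_i)-g\Big\|_p\le\epsilon\|f\|_p
\quad\text{for every real $f\in L_p(\R^n)$ with $\langle f,h\rangle=1$.}
\end{equation}
No smoothness or decay of $f$ is assumed. The answer depends on the dimension and, for unimodular weights, also on $p$.

\begin{thm}[{\bf One network for all activation functions}]\label{thm:NN}
\leavevmode
\begin{enumerate}[(i)]
\item Each of the groups $\SL(\Q,n)$, $\GL(\Q,n)$, $\GL(\R,n)$ is uniformly universal in $L_p(\R^n)$ if and only if $n\ge2$.
\item The group $\SL(\Z,n)$ is uniformly universal in $L_p(\R^n)$ if and only if
\[
n\ge3\qquad\text{and}\qquad 1+\frac1n<p<n+1.
\]
\end{enumerate}
In the excluded cases \eqref{eq:unif} is impossible for every $g\neq0$ and $h\ne0$ once $\epsilon$ is small enough.
\end{thm}

Behind this is a theorem on operators. Let $\cA_p(\cW)$ be the closure, in the operator norm of complex $L_p(\R^n)$, of the set of operators \eqref{eq:net} with $M_i\in\cW$ and $\lambda_i\in\mathbb C$.

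\begin{thm}[{\bf Compact operators from affine substitutions}]\label{thm:main}
\leavevmode
\begin{enumerate}[(i)]
\item If $n\ge2$, then $\cA_p(\SL(\Q,n))$ contains every compact operator. The algebra $\cA_p(\GL(\R,1))$ contains no nonzero compact operator.
\item If $n\ge3$ and $1+\frac1n<p<n+1$, then $\cA_p(\SL(\Z,n))$ contains every compact operator. For all other $n$ and $p$ it contains no nonzero compact operator.
\end{enumerate}
\end{thm}

The closest earlier results that we know concern local spectral gap. This notion goes back to the work of Margulis on the Ruziewicz problem \cite{margulis} and was developed in \cite{BY}, \cite{BISG} and \cite{BI}. For instance, \cite[Cor.~C]{BISG} provides finite averages over a dense subgroup with algebraic entries which contract $L_2$ functions on a given bounded set, apart from a finite-dimensional subspace. The positive half of (i) is a global statement of the same kind, and we derive it from a known bound for Hecke operators \cite{COU}. The difference between $n=2$ and $n\ge3$ is also familiar from the ergodic theory of $\SL(\Z,n)$ on $\R^n$; see \cite{PV}.

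Our main contribution is the exact range in (ii). It does not follow by interpolation from an $L_2$ estimate, because a discrete group forces us to use large matrices, and the resulting operators have large norms on $L_1$ and $L_\infty$. We proceed instead by a bootstrap whose gain at each step is $T^{1-(n+1)/q}$, where $T$ is the size of the matrices.

Several other known ideas enter the proofs. These are the transference principle \cite{CW}, the duality between lattice orbits in $\R^n$ and orbits in the space of lattices (see \cite{GN}), quantitative non-divergence \cite{KM}, ping-pong estimates for averages as in \cite{powers}, and two-norm inequalities in the manner of \cite{LY}.

\section{Affine substitutions and compact operators in $L_p(\R^n)$}

This section contains the proof of Theorem \ref{thm:main}. We treat the obstructions first, then rational matrices, and finally unimodular matrices.

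We use $\widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$ and write $m(D)$ for the Fourier multiplier with symbol $m$. The space
\[
\cD=\{g:\ \widehat g\in C_c^\infty(\R^n\setminus\{0\})\}
\]
is dense in $L_p$ and in $L_q$, and the operators \eqref{eq:net} preserve it. The operators $g\otimes h\colon f\mapsto\langle f,h\rangle g$ with $g,h\in\cD$ span a dense subspace of the compact operators. We put $G=\SL(\R,n)$, $\Gamma=\SL(\Z,n)$ and
\[
\Omega_c=\{b\in G:\ \|b\|_{op}\le c,\ \|b^{-1}\|_{op}\le c\}.
\]

\subsection*{Obstructions}

Let $\|A\|_e$ be the supremum of $\limsup\|Af_j\|_p$ over all weakly null sequences $(f_j)$ in the unit ball of $L_p$. Then
\begin{equation}\label{eq:ess}
\|A\|_e\le\|A-K\|\qquad\text{for every compact operator }K.
\end{equation}

\begin{lem}\label{lem:one}
If $n=1$, then $\|A\|\le\|A\|_e$ for every operator \eqref{eq:net}.
\end{lem}
\begin{proof}
For an affine map $a$ put $\pi(a)f=|a'|^{-1/p}f\circ a^{-1}$. This is an isometric representation. We have $A=\sum_a\mu(a)\pi(a)$, where $\mu$ is finitely supported in a countable group $S$ of affine maps. Let $\|\mu\|_*$ be the norm of $c\mapsto\mu*c$ on $\ell_p(S)$.

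For finite $F\subseteq S$ put $F'=(\supp\mu)^{-1}F$ and $c_x(b)=1_{F'}(b)\,(\pi(b^{-1})f)(x)$. Then $\mu*c_x(b)=(\pi(b^{-1})Af)(x)$ for $b\in F$. Integration in $x$ gives $|F|\,\|Af\|_p^p\le\|\mu\|_*^p\,|F'|\,\|f\|_p^p$. The group $S$ is solvable, so it has F{\o}lner sets, and we obtain $\|A\|\le\|\mu\|_*$.

Now take a point $x_0$ fixed by no non-trivial element of $S$. Let $e_\delta$ be the $L_p$-normalized indicator function of $(x_0-\delta,x_0+\delta)$. For finitely supported $c$ the functions $f_\delta=\sum_bc(b)\pi(b)e_\delta$ tend weakly to zero as $\delta\to0$. For small $\delta$ they satisfy $\|f_\delta\|_p=\|c\|_p$ and $\|Af_\delta\|_p=\|\mu*c\|_p$. Hence $\|\mu\|_*\le\|A\|_e$.
\end{proof}

For matrices in $\Gamma$ we test $A$ on functions concentrated near a sparse lattice.

\begin{lem}\label{lem:amp}
Let $A$ be as in \eqref{eq:net} with $M_i\in\Gamma$, and put $\widetilde Au(z,y)=\sum_i\lambda_iu(M_iz,M_iy-\theta_i)$. Then $\widetilde A$ has norm at most $\|A\|_e$ on $L_p(\R^n\times\R^n)$.
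\end{lem}
\begin{proof}
For $u\in C_c((\R^n\setminus\{0\})\times\R^n)$ and $\delta>0$ put $f_j[u](x)=\sum_{k\in\Z^n}u(\delta k,x-jk)$. Each $M_i$ permutes $\Z^n$, so $Af_j[u]=f_j[\widetilde Au]$. The sequence $f_j[u]$ is weakly null, and its summands have disjoint supports for large $j$. Therefore
\[
\sum_k\|\widetilde Au(\delta k,\cdot)\|_p^p\le\|A\|_e^p\sum_k\|u(\delta k,\cdot)\|_p^p .
\]
Multiply by $\delta^n$ and let $\delta\to0$.
\end{proof}

\begin{lem}\label{lem:neg}
Suppose that $n=2$, or that $n\ge3$ and $p\ge n+1$. For $g,h\in\cD$ there is a constant $C$ such that $|\langle Ag,h\rangle|\le C\|A\|_e$ for all operators \eqref{eq:net} with $M_i\in\Gamma$.
\end{lem}
\begin{proof}
Let $n\ge3$ and $p\ge n+1$. The averages along lines
\[
Jg(z,y)=\int_\R g(y-sz)e^{-\pi s^2}ds
\]
satisfy $\widetilde AJg=JAg$. For $1\le r\le\infty$ we have $\|Jg(z,\cdot)\|_r\le C(1+|z|)^{1/r-1}$, as one sees from the cases $r=1$ and $r=\infty$. Let $c=\max_i\|M_i\|_{op}$. For $L\ge2$ and $h_1\in\cD$ put
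\[
u_L=1_{\{|z|\le cL\}}Jg,\qquad v_L=|z|^{1-n}1_{\{1\le|z|\le L\}}Jh_1,\qquad
\Phi_L(\xi)=\int_{1\le|z|\le L}|z|^{1-n}e^{-2\pi(z\cdot\xi)^2}dz.
\]
On the support of $v_L$ we have $\widetilde Au_L=JAg$. Plancherel's theorem in $y$ and Lemma \ref{lem:amp} give
\[
\Big|\int\widehat{Ag}(\xi)\,\widehat{h_1}(-\xi)\,\Phi_L(\xi)\,d\xi\Big|=|\langle\widetilde Au_L,v_L\rangle|\le\|A\|_e\|u_L\|_p\|v_L\|_q .
\]
If $p>n+1$, then $\|u_L\|_p\le\|Jg\|_p<\infty$, and we take $L=2$ and $\widehat{h_1}=\widehat h/\Phi_2$. If $p=n+1$, then $\|u_L\|_p^p\le C\log(cL)$ and $\|v_L\|_q^q\le C\log L$. Polar coordinates show that $\Phi_L(\xi)/\log L\to c_n/|\xi|$ locally uniformly on $\R^n\setminus\{0\}$, with $c_n>0$. We take $\widehat{h_1}=|\xi|\widehat h/c_n$, divide by $\log L$ and let $L\to\infty$.

Now let $n=2$ and $z^\perp=(-z_2,z_1)$. Fix a real even $\rho\in C_c^\infty(\R\setminus\{0\})$ with $\int\rho(t)^2t^{-2}dt=1$, and put
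\[
Rg(z,c)=\int_\R\widehat g(tz^\perp)e^{2\pi itc}\rho(t)\,dt,\qquad Jg(z,y)=Rg(z,z^\perp\cdot y).
\]
Then $Rg$ is a Schwartz function on $\R^3$, and $\langle Rg,Rh\rangle=\langle g,h\rangle$ by Plancherel's theorem. Since $(Mz)^\perp=M^{-\top}z^\perp$ for $M\in\Gamma$, we again have $\widetilde AJg=JAg$.

Write $y=sz+cz^\perp/|z|^2$, so that $dy=ds\,dc$ and $Jg$ does not depend on $s$. The map $(z,y)\mapsto(M_iz,M_iy-\theta_i)$ adds to $s$ a function of $(z,c)$. Put $u_L=1_{\{|s|\le L\}}Jg$. Then $\|u_L\|_p^p=2L\|Rg\|_p^p$, and dominated convergence gives
\[
\|\widetilde Au_L-1_{\{|s|\le L\}}JAg\|_p^p=o(L).
\]
Lemma \ref{lem:amp} now yields $\|RAg\|_p\le\|A\|_e\|Rg\|_p$. The claim follows with $C=\|Rg\|_p\|Rh\|_q$.
\end{proof}

\subsection*{Passage to the space of lattices}

For the positive results we would like to use smooth frequency cutoffs. These are not norm limits of finite sums of translations, but their periodizations are. We keep track of the periodic copies with an additional variable.

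Let $Y=\T^n\times\R^n$, where $\T^n=\R^n/\Z^n$. For a function $u(z,y)$ on $Y$, the transform $\widehat u$ and all multipliers refer to $y$. We write $u_k(y)$ for the Fourier coefficients in $z$, with $u_k=0$ for $k\notin\Z^n$. Functions on $\R^n$ are regarded as functions on $Y$ that do not depend on $z$. For $M\in\SL(\Q,n)$ and $g,h\in\cD$ define
\[
(W_Mu)_k(y)=u_{Mk}(M^{-\top}y)\quad(k\in\Z^n),\qquad K_{g,h}u=\langle u_0,h\rangle\,g .
\]
If $dM^{-1}$ is an integer matrix, then $W_Mu(z,y)$ is the mean of $u(M^{-\top}(z+j),M^{-\top}y)$ over $j\in\Z^n/d\Z^n$. Hence $W_M$ is a contraction on every $L_r(Y)$. For $\gamma\in\Gamma$ we simply have
\[
W_\gamma u(z,y)=u(\gamma^{-\top}z,\gamma^{-\top}y),\qquad\widehat{W_\gamma u}(z,\xi)=\widehat u(\gamma^{-\top}z,\gamma\xi).
\]
For $\cW=\Gamma$ or $\cW=\SL(\Q,n)$, let $\cB(\cW)$ be the algebra spanned by the products $m(D)W_{M_1}\cdots W_{M_j}$ with $m\in C_c^\infty(\R^n)$ and $M_i\in\cW$.

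\begin{lem}\label{lem:disc}
If $K_{g,h}$ is a limit of elements of $\cB(\cW)$ in the operator norm of $L_p(Y)$, then $g\otimes h\in\cA_p(\cW)$.
\end{lem}
\begin{proof}
Take a real $\chi\in C_c^\infty((-\frac12,\frac12)^n)$ equal to $1$ near $0$. For $Q\in\mathbb N$ put
\[
I_Qf(z,y)=\sum_{j\in\Z^n}f\Big(\frac{z+j}Q\Big)\check\chi(Qy-z-j).
\]
The maps $I_Q\colon L_r(\R^n)\to L_r(Y)$ are bounded uniformly in $Q$ for $r=1,\infty$, and hence for all $r$. A direct computation gives
\[
\widehat{(I_Qf)_k}(\xi)=\chi(\xi/Q)\widehat f(Qk+\xi),\qquad
\widehat{I_Q^*u}(\xi)=\sum_{k\in\Z^n}\chi(\xi/Q-k)\,\widehat{u_k}(\xi-Qk).
\]
Thus $I_Q^*K_{g,h}I_Q=g\otimes h$ for large $Q$.

Each of the products $B$ spanning $\cB(\cW)$ has the form $\widehat{(Bu)_k}(\xi)=1_\Lambda(k)m(\xi)\widehat{u_{Mk}}(M\xi)$. Here $M\in\cW$, and $\Lambda\subseteq\Z^n$ is a subgroup of finite index with $M\Lambda\subseteq\Z^n$. For large $Q$ it follows that
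\[
(I_Q^*BI_Qf)^\wedge(\xi)=\Big(\sum_{k\in\Lambda}m(\xi-Qk)\Big)\widehat f(M\xi).
\]
The first factor is smooth and periodic, so its Fourier series converges absolutely. Therefore $I_Q^*BI_Q\in\cA_p(\cW)$. By linearity this holds for every $B\in\cB(\cW)$ and all sufficiently large $Q$. Finally, $\|I_Q^*BI_Q-g\otimes h\|\le C\|B-K_{g,h}\|$ with $C$ independent of $B$ and $Q$.
\end{proof}

Let $n\ge2$ and normalize the Haar measure of $G$ so that $\Gamma$ has covolume one. The quotient $X$ of $\T^n\times G$ by the action $\gamma(z,b)=(\gamma^{-\top}z,\gamma b)$ is a probability space. We write $\mathcal E$ for the projection onto the constants. Let $H\cong\SL(\R,n-1)\ltimes\R^{n-1}$ be the stabilizer of $e_1$ in $G$. We need two known spectral gap statements.

\begin{thm}\label{thm:gap}
\leavevmode
\begin{enumerate}[(a)]
\item Let $n\ge2$ and $d_j=\mathrm{diag}(2^j,1,\dots,1,2^{-j})$, and let $N_j$ be the number of cosets $\Gamma M$ in $\Gamma d_j\Gamma$. The Hecke operators $\mathcal T_jF(b)=N_j^{-1}\sum_{\Gamma M\subseteq\Gamma d_j\Gamma}F(Mb)$ converge to $\mathcal E$ in the operator norm of $L_2(\Gamma\backslash G)$.
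\item Let $n\ge3$. There is a compactly supported probability measure $\sigma$ on $H$ such that the operator $\cR F(z,b)=\int F(z,b\tau)\,d\sigma(\tau)$ satisfies $\|\cR-\mathcal E\|<1$ on $L_2(X)$.
\end{enumerate}
\end{thm}
\begin{proof}
For (a) see \cite[Thm.~1.1]{COU}. For (b), note that $G$ is ergodic on $X$ because $\Gamma$ is ergodic on $\T^n$. By the Howe--Moore theorem \cite{HM}, the subgroup $\R^{n-1}$ of $H$ fixes no nonzero function of mean zero. The pair $(H,\R^{n-1})$ has property (T) for $n\ge3$ \cite[Sect.~1.4]{BHV}, so $H$ has no almost invariant vectors of mean zero. Since $H$ is connected, any $\sigma$ with a continuous compactly supported density that is positive at the identity will do \cite[App.~G.4]{BHV}.
\end{proof}

These statements are transported to $Y$ as follows. For $\psi\in C_c^\infty(G)$ let $\Pi\psi$ be the density of the image of $\psi(b)\,db$ under $b\mapsto be_1$. Thus $\Pi\psi(be_1)=\int_H\psi(b\tau)\,d\tau$, and $\Pi$ maps $C_c^\infty(G)$ onto $C_c^\infty(\R^n\setminus\{0\})$. The operator
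\[
S_\psi v(z,b)=\sum_{\gamma\in\Gamma}\psi(\gamma b)\,v(\gamma^{-\top}z,\gamma be_1)
\]
is bounded from $L_r(Y)$ to $L_r(X)$. For $r=1$ this follows by unfolding, for $r=\infty$ from the discreteness of $\Gamma$, and for other $r$ by interpolation. Its transpose is $S_\psi^tF(z,\cdot)=\Pi[\psi F(z,\cdot)]$. Given $g,h\in\cD$, we choose $\psi_1,\psi_2$ with $\Pi\psi_1=\widehat g$ and $\Pi\psi_2(\xi)=\widehat h(-\xi)$. Then
\begin{equation}\label{eq:transfer}
S_{\psi_1}^t\,\mathcal E\,S_{\psi_2}\widehat u=\widehat{K_{g,h}u}.
\end{equation}

\begin{lem}\label{lem:rat}
For $n\ge2$ and $g,h\in\cD$, the operator $K_{g,h}$ lies in the norm closure of $\cB(\SL(\Q,n))$ on $L_p(Y)$.
\end{lem}
\begin{proof}
Put
\[
B_j=\frac1{N_j}\sum_{M\in\Gamma d_j\Gamma}m_M(D)W_M,\qquad m_M=\Pi[\psi_1\,\psi_2(M\,\cdot)].
\]
Only matrices in the compact set $\supp\psi_2\,(\supp\psi_1)^{-1}$ contribute, and each coset $\Gamma M$ meets this set in a bounded number of points. The $m_M$ form a bounded subset of $C_c^\infty$. Hence $\|B_j\|\le C_0$ on every $L_r(Y)$, with $C_0$ independent of $j$.

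The projection $Pu=u_0$ commutes with $B_j$, and $\widehat{B_ju}=S_{\psi_1}^t\mathcal T_jS_{\psi_2}\widehat u$ if $u=Pu$. By \eqref{eq:transfer} and Theorem \ref{thm:gap}(a), $B_jP\to K_{g,h}$ in norm on $L_2(Y)$.

To suppress the coefficients with $k\ne0$, take a prime $\ell>N$. For $1\le i\le N$ put
\[
w_i=(i,-1,0,\dots,0)^\top,\qquad w_i'=(1,i,\dots,i^{n-1})^\top,\qquad M_i=I+\ell^{-1}w_iw_i'^{\top}\in\SL(\Q,n).
\]
Let $V=N^{-1}\sum_iW_{M_i}$. For $k\in\Q^n\setminus\{0\}$ let $[k]\in\mathbb P^{n-1}(\mathbb F_\ell)$ be the reduction of the line $\Q k$. For each $i$ we have $w_i'\cdot[k]=0$ or $[M_ik]=[w_i]$. By Vandermonde's determinant, a given $k$ satisfies the first alternative for at most $n-1$ indices $i$. The points $[w_i]$ are distinct. We split the sum according to the two alternatives and apply the Cauchy--Schwarz inequality to get
\[
\frac1N\sum_{i=1}^N\sum_{k\ne0}\|u_{M_ik}\|_2\|v_k\|_2\le\frac{\sqrt{n-1}+1}{\sqrt N}\|u\|_2\|v\|_2 .
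\]
So $\|V(1-P)\|\le2\sqrt{n/N}$ on $L_2(Y)$. For fixed $N$ we also have $Vg\to g$ in $L_2$ as $\ell\to\infty$. Thus all three terms in
\[
VB_j-K_{g,h}=V(1-P)B_j+V(B_jP-K_{g,h})+(VK_{g,h}-K_{g,h})
\]
can be made small on $L_2(Y)$. The left side stays bounded on $L_1(Y)$ and $L_\infty(Y)$, and the Riesz--Thorin theorem finishes the proof.
\end{proof}

\subsection*{Unimodular matrices}

Until the proof of Theorem \ref{thm:main} we assume
\[
n\ge3,\qquad n<q<n+1,\qquad\text{and we put}\quad\kappa=\frac{n+1}q-1>0 .
\]
In particular $p<\frac32$. Call $\eta>0$ \emph{admissible} if for all $g,h\in\cD$ there is a constant $C$ with the following property. For every $0<\epsilon<1$ there is $B\in\cB(\Gamma)$ such that $E=B-K_{g,h}$ satisfies
\begin{equation}\label{eq:adm}
\|\widehat{Eu}\|_r\le C\epsilon\|u\|_r\quad(r=p,2),\qquad\|Eu\|_p\le C\epsilon^{1-\eta}\|u\|_p .
\end{equation}
We need an admissible $\eta<1$. We first find a possibly large one and then reduce it. It is essential that $\eta$ does not depend on $g$ and $h$.

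\begin{lem}\label{lem:start}
There is an admissible $\eta$.
\end{lem}
\begin{proof}
By Theorem \ref{thm:gap}(b) and interpolation with $L_1$, there is $\vartheta\in(0,1)$ with $\|\cR^j-\mathcal E\|\le2\vartheta^j$ on $L_p(X)$ and on $L_2(X)$. Define $B_j$ by $\widehat{B_ju}=S_{\psi_1}^t\cR^jS_{\psi_2}\widehat u$. The operator $S_{\psi_2}$ involves only a bounded set of frequencies $\xi$. On that set the $L_r$ norm of $\widehat u$ is at most $C\|u\|_r$ for $r\le2$, by the Hausdorff--Young inequality. So \eqref{eq:transfer} gives the first part of \eqref{eq:adm} whenever $\vartheta^j\le\epsilon$.

Explicitly,
\[
B_j=\sum_{\gamma\in\Gamma}m_\gamma(D)W_\gamma,\qquad m_\gamma=\int\Pi\big[b\mapsto\psi_1(b)\psi_2(\gamma b\tau)\big]\,d\sigma^{*j}(\tau).
\]
Let $\supp\sigma\subseteq\Omega_c$. Then $m_\gamma=0$ unless $\|\gamma\|_{op}\le Cc^j$, which leaves at most $Cc^{n^2j}$ terms. The $m_\gamma$ have a common compact support. By the chain rule their derivatives up to order $n+1$ are at most $Cc^{2(n+1)j}$, and hence so are the norms $\|\check m_\gamma\|_1$. Thus $\|B_j\|\le Cc^{(n^2+2n+2)j}$ on $L_p(Y)$. Take the least $j\ge1$ with $\vartheta^j\le\epsilon$. The lemma follows because $c$ and $\vartheta$ do not depend on $g$ and $h$.
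\end{proof}

The reduction of $\eta$ uses a random element of $\Gamma$ whose singular values are comparable to $T,1,\dots,1,T^{-1}$. Its existence rests on the following special case of quantitative non-divergence.

\begin{thm}[{\bf Kleinbock--Margulis}]\label{thm:KM}
There is $c=c(n)>1$ with the following property. Let $b\colon\R^{n-1}\to G$. Suppose that for every nonzero $\mathbf w=k_1\wedge\dots\wedge k_j$ with $k_i\in\Z^n$ and $1\le j<n$, the map $v\mapsto b(v)\mathbf w$ is affine and $\sup_{|v|\le1}|b(v)\mathbf w|\ge1/n$. Then $b(v)\in\Omega_c\Gamma$ for at least half, in measure, of the points $v$ of the unit ball.
\end{thm}
\begin{proof}
By \cite[Thm.~5.2]{KM} there is $\epsilon_0(n)>0$ such that, for at least half of the $v$, the lattice $b(v)\Z^n$ has no nonzero vector shorter than $\epsilon_0$. Now apply Mahler's compactness criterion.
\end{proof}

For $T\ge1$ and $v\in\R^{n-1}=\operatorname{span}(e_1,\dots,e_{n-1})$ we put
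\[
a=\mathrm{diag}(T,1,\dots,1,T^{-1}),\qquad a_v=a+ve_n^\top .
\]

\begin{lem}\label{lem:random}
There is $c_0=c_0(n)$ such that for every $T\ge1$ one can find jointly distributed random variables $\gamma\in\Gamma$, $o,o_1,o_2\in\SO(n)$ and $v\in\R^{n-1}$, $|v|\le1$, with the following properties.
\begin{enumerate}[(i)]
\item The rotation $o$ is Haar distributed, and $o_1$, $o_2$ have densities at most $c_0$.
\item We have $\gamma\in\Omega_{c_0}a_vo$, $\ \gamma\in\Omega_{c_0}ao_1$ and $\gamma\in o_2a\,\Omega_{c_0}$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $o$ and let $\mathbf w$ be as in Theorem \ref{thm:KM}. Write $o\mathbf w=\mathbf w_0+e_n\wedge\mathbf w_1$ with $\mathbf w_0,\mathbf w_1$ in the exterior algebra of $\R^{n-1}$, on which $a$ does not decrease lengths. Then
\[
a_vo\mathbf w=a\mathbf w_0+(v+T^{-1}e_n)\wedge a\mathbf w_1
\]
is affine in $v$. The mean of its squared length over $v=\pm e_1,\dots,\pm e_{n-1}$ is at least
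\[
|a\mathbf w_0|^2+\frac{n-j}{n-1}|a\mathbf w_1|^2\ge\frac{|\mathbf w|^2}{n-1}\ge\frac1{n-1}.
\]
So Theorem \ref{thm:KM} applies to $b(v)=a_vo$. Choose $o$ according to Haar measure, and then $v$ uniformly among the points of the unit ball with $a_vo\in\Omega_c\Gamma$. Let $\gamma$ be the first element of $\Gamma\cap\Omega_ca_vo$ in a fixed enumeration. The pair $(o,v)$ has density at most $2$ with respect to the product of the uniform distributions.

Next write $a^{-1}a_v\in\Omega_2$ as $t_vo_v$, with $t_v$ lower triangular and $o_v\in\SO(n)$. The diagonal of $a$ is non-increasing, so $at_va^{-1}$ and its inverse are bounded independently of $T$. The rotation $o_1=o_vo$ has density at most $2$. After enlarging $c$ we have $\gamma\in\Omega_cao_1$.

To define $o_2$, let $Z=\{o'\in\SO(n):ao'a^{-1}\in\Omega_{c^2}\}$. This set has Haar measure $|Z|>0$. Write each possible value of $\gamma$ as $\gamma_0=s_0ao_0$ with $s_0\in\Omega_c$ and $o_0\in\SO(n)$. The event $\gamma=\gamma_0$ forces $o_1\in Zo_0$, so
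\[
\mathbb P(\gamma=\gamma_0)\le2|Z| .
\]
Write $s_0=o_0't$ with $o_0'\in\SO(n)$ and $t$ upper triangular. Given $\gamma=\gamma_0$, put $o_2=o_0'o'$ with $o'$ uniform in $Z$. Then
\[
\gamma_0=o_2a\,(ao'a^{-1})^\top(a^{-1}ta)\,o_0\in o_2a\,\Omega_{c'}
\]
for some $c'=c'(n)$. The density of $o_2$ at a point $x$ is therefore at most $2\,\#(\Gamma\cap xa\Omega_{c'})\le2\,\#(\Gamma\cap\Omega_{c'^2})$.
\end{proof}

The next lemma is the main step.

\begin{lem}\label{lem:key}
For every $g\in\cD$ there are $g_1\in\cD$, constants $C$ and $T_0$, and operators $A_T\in\cB(\Gamma)$, $T\ge T_0$, such that
\begin{enumerate}[(i)]
\item $A_Tg_1=g$,
\item $\|\widehat{A_Tu}\|_r\le C\|\widehat u\|_r$ for $1\le r\le\infty$,
\item $\|A_Tu\|_p\le CT^{-\kappa}\|u\|_p+CT^{2n+1}\|\widehat u\|_p$.
\end{enumerate}
\end{lem}
\begin{proof}
No constant in this proof depends on $T$.

\emph{Step 1: Construction.} Let $\supp\widehat g\subseteq\{R^{-1}\le|\xi|\le R\}$ with $R\ge1$, and fix a nonzero $\rho\in C_c^\infty((2R,3R))$ with $\rho\ge0$. Take the random variables of Lemma \ref{lem:random} and put $\omega=o^\top e_1$, $\nu=o_2e_n$. The vector $\omega$ is uniform on the sphere. Hence for $T\ge T_0=6R^2$ and $|\xi|\ge R^{-1}$,
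\[
\Psi_T(\xi):=T\,\E\,\rho(T\omega\cdot\xi)=\frac{c_n'}{|\xi|}\int\rho(s)\Big(1-\frac{s^2}{T^2|\xi|^2}\Big)^{(n-3)/2}ds
\]
with $c_n'>0$. So the functions $\widehat g/\Psi_T$ form a bounded subset of $C_c^\infty$. Define
\[
m_\omega(\xi)=\rho(T\omega\cdot\xi)\frac{\widehat g(\xi)}{\Psi_T(\xi)},\qquad A_T=T\,\E\big[m_\omega(D)W_\gamma\big].
\]
Since $\gamma$ takes finitely many values, $A_T\in\cB(\Gamma)$.

Suppose that $m_\omega(\xi)\ne0$. The first coordinate of $a_vo\xi$ then lies in $[R,4R]$, and the remaining coordinates form a vector of length at most $2R$. By Lemma \ref{lem:random}(ii),
\[
R/c_0\le|\gamma\xi|\le6c_0R,\qquad T|\nu\cdot\gamma\xi|\le c_0R .
\]
Choose $g_1\in\cD$ with $\widehat{g_1}=1$ on $\{R/c_0\le|\xi|\le6c_0R\}$, and $\rho_1\in C_c^\infty(\R)$ with $\rho_1=1$ on $[-c_0R,c_0R]$. Put $\mu_\nu(\xi)=\rho_1(T\nu\cdot\xi)\widehat{g_1}(\xi)$. Then $\widehat{g_1}(\gamma\xi)=\mu_\nu(\gamma\xi)=1$ wherever $m_\omega(\xi)\neq0$. This gives (i), as well as
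\begin{equation}\label{eq:factor}
A_T=A_T\,\widehat{g_1}(D)=T\,\E\big[m_\omega(D)W_\gamma\,\mu_\nu(D)\big].
\end{equation}
Because $\widehat{g_1}$ vanishes near the origin,
\begin{equation}\label{eq:slab}
\int_{S^{n-1}}|\mu_\nu(\xi)|^2d\nu\le C/T\qquad\text{for all }\xi .
\end{equation}
Now $T\,\E|m_\omega(\xi)|=|\widehat g(\xi)|$, and $T\,\E|m_\omega(\gamma^{-1}\xi)|\le CT\,\E|\mu_\nu(\xi)|^2\le C$. These bounds give (ii) for $r=\infty$ and $r=1$, and hence for all $r$.

\emph{Step 2: Weights.} The kernel of $m_\omega(D)$ is the convolution of a function from a bounded set of Schwartz functions with the image of $\check\rho(s)\,ds$ under $s\mapsto Ts\omega$. Its absolute value therefore has a bounded integral against each fixed power of $1+|t|/T$. The same is true for $\mu_\nu(D)$.

Call a positive weight $w$ \emph{moderate} if $w(y+t)\le C(1+|t|/T)^Cw(y)$. By Minkowski's inequality, $m_\omega(D)$, $\mu_\nu(D)$ and their transposes are uniformly bounded on $L_r(Y,w)$ for moderate $w$. Put $|y|_T=T^2+|y|$. The weights
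\[
|y|_T,\qquad|\gamma^\top y|_T,\qquad|\gamma^{-\top}y|_T,\qquad T+|y\wedge\nu|
\]
are moderate, since $\|\gamma^{\pm1}\|_{op}\le c_0T$. So are their products and fixed real powers.

\emph{Step 3: The estimate far from the origin.} Let $u\in L_p(Y)$ and $\phi\in L_q(Y)$ vanish for $|y|<T^2$. We claim that
\begin{equation}\label{eq:far}
|\langle A_Tu,\phi\rangle|\le CT^{-\kappa}\|u\|_p\|\phi\|_q .
\end{equation}
Fix $\alpha$ with $n-1<\alpha<q-1$, and let $\beta=\alpha p/q<1$. By \eqref{eq:factor}, H\"older's inequality and a change of variables, $|\langle A_Tu,\phi\rangle|\le T\,I_1^{1/q}I_2^{1/p}$, where
\[
I_1=\E\int_Y|m_\omega(D)^t\phi|^q\Big(\frac{|y|_T}{|\gamma^{-\top}y|_T}\Big)^{\alpha},\qquad
I_2=\E\int_Y|\mu_\nu(D)u|^p\Big(\frac{|y|_T}{|\gamma^{\top}y|_T}\Big)^{\beta}.
\]

In $I_1$ we remove the multiplier by Step 2. On the support of $\phi$ the weight is at most $C(|y|/|a^{-1}o_1y|)^\alpha$. The rotation $o_1$ has bounded density, and $a^{-1}$ differs from $a$ by a permutation of the coordinates. Thus
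\[
I_1\le C\|\phi\|_q^q\int_{S^{n-1}}|a\zeta|^{-\alpha}d\zeta .
\]
Write $\zeta=(\zeta_1,\zeta',\zeta_n)$. Where $|\zeta_n|<\frac12$ we have $1+T|\zeta_1|\le C|a\zeta|$, so this part of the sphere contributes at most $C/T\le CT^{\alpha-n}$. The rest contributes at most
\[
C\int_{\R^{n-1}}\big(T|\zeta_1|+|\zeta'|+T^{-1}\big)^{-\alpha}d\zeta_1\,d\zeta'=C'T^{\alpha-n}.
\]
Here we substituted $\zeta_1=s_1/T^2$, $\zeta'=s'/T$ and used $\alpha>n-1$. Hence
\begin{equation}\label{eq:I1}
I_1^{1/q}\le CT^{(\alpha-n)/q}\|\phi\|_q .
\end{equation}

In $I_2$ we use $T(T+|y\cdot o_2e_1|)\le c_0|\gamma^\top y|_T$. The resulting bound depends on $o_2$ only, so up to the factor $c_0$ we may assume that $o_2$ is Haar distributed. Given $\nu$, the vector $o_2e_1$ is then uniform on the unit sphere of $\nu^\perp$. Since $n\ge3$ and $\beta<1$, the conditional mean of $(T+|y\cdot o_2e_1|)^{-\beta}$ is at most $\min(T^{-\beta},C|y\wedge\nu|^{-\beta})$. Therefore
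\[
I_2\le CT^{-\beta}\int_{S^{n-1}}\int_Y|\mu_\nu(D)u|^p\,w_\nu^\beta\,dz\,dy\,d\nu,\qquad w_\nu(y)=\frac{|y|_T}{T+|y\wedge\nu|}.
\]
Put $\beta_1=\beta/(2-p)$. Then $\beta_1<2\le n-1$. For $|y|\ge T^2$ we have $w_\nu(y)\le2/\sin\angle(y,\nu)$, so $\int w_\nu(y)^{\beta_1}d\nu\le C$. Step 2 and \eqref{eq:slab} now give, respectively,
\[
\int_{S^{n-1}}\!\int_Y|\mu_\nu(D)u|\,w_\nu^{\beta_1}\le C\|u\|_1,\qquad
\int_{S^{n-1}}\!\int_Y|\mu_\nu(D)u|^2\le CT^{-1}\|u\|_2^2
\]
for all $u$ supported in $\{|y|\ge T^2\}$. We interpolate with change of measure \cite{SW}, with parameter $2/q$. The resulting weight on $L_p$ is $w_\nu^{(2-p)\beta_1}=w_\nu^\beta$, and the resulting norm is at most $CT^{-1/q}$. As $\beta/p=\alpha/q$, we get
\begin{equation}\label{eq:I2}
I_2^{1/p}\le CT^{-(\alpha+1)/q}\|u\|_p .
\end{equation}
The product of $T$, \eqref{eq:I1} and \eqref{eq:I2} contains the power $T^{1-(n+1)/q}=T^{-\kappa}$. This proves \eqref{eq:far}.

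\emph{Step 4: The remaining terms.} Let $\chi_T$ be the indicator function of $\{|y|<T^2\}$. If the frequencies of a function $f$ on $Y$ lie in a fixed ball, then $|f(z,y)|\le C\|\widehat f(z,\cdot)\|_p$, and so $\|\chi_Tf\|_p\le CT^{2n}\|\widehat f\|_p$. For arbitrary $u\in L_p(Y)$ put $u'=\widehat{g_1}(D)u$. By \eqref{eq:factor},
\[
A_Tu=\chi_TA_Tu+(1-\chi_T)A_T\chi_Tu'+(1-\chi_T)A_T(1-\chi_T)u' .
\]
By (ii) the first term has norm at most $CT^{2n}\|\widehat u\|_p$. The second has norm at most $CT^{2n+1}\|\widehat u\|_p$, because $\|A_T\|\le CT$ by Step 2. By \eqref{eq:far} the third has norm at most $CT^{-\kappa}\|u\|_p$. This is (iii).
\end{proof}

We can now put the pieces together.

\begin{proof}{\em (of Theorem \ref{thm:main})}:
Part (i) follows from Lemmas \ref{lem:disc} and \ref{lem:rat} for $n\ge2$, and from Lemma \ref{lem:one} and \eqref{eq:ess} for $n=1$. The latter also covers $n=1$ in (ii).

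Transposition maps $\cA_p(\Gamma)$ onto $\cA_q(\Gamma)$, so in (ii) we may exchange $p$ and $q$. Suppose that $n=2$, or that $n\ge3$ and $p\ge n+1$. If operators $A_j$ of the form \eqref{eq:net} with matrices in $\Gamma$ converge in norm to a compact $K$, then $\|A_j\|_e\to0$ by \eqref{eq:ess}. Lemma \ref{lem:neg} gives $\langle Kg,h\rangle=0$ for all $g,h\in\cD$, so $K=0$. This proves the negative half of (ii).

Now let $n\ge3$ and $n<q<n+1$, and let $\eta$ be admissible. Given $g,h\in\cD$, take $g_1$ and $A_T$ from Lemma \ref{lem:key}. Let $B$ satisfy \eqref{eq:adm} for the pair $(g_1,h)$. By Lemma \ref{lem:key}(i),
\[
A_TB-K_{g,h}=A_T(B-K_{g_1,h}).
\]
By Lemma \ref{lem:key}(ii) this operator satisfies the first part of \eqref{eq:adm}. By Lemma \ref{lem:key}(iii) its norm on $L_p(Y)$ is at most
\[
C\big(T^{-\kappa}\epsilon^{1-\eta}+T^{2n+1}\epsilon\big).
\]
The choice $T=T_0\,\epsilon^{-\eta/(2n+1+\kappa)}$ shows that $\frac{2n+1}{2n+1+\kappa}\,\eta$ is admissible.

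Starting from Lemma \ref{lem:start}, we reach an admissible $\eta<1$ in finitely many steps. Letting $\epsilon\to0$ in \eqref{eq:adm}, we obtain a sequence in $\cB(\Gamma)$ that converges to $K_{g,h}$ in norm on both $L_p(Y)$ and $L_2(Y)$, and hence on all intermediate $L_r(Y)$. Since $p$ may be arbitrarily close to $1+\frac1n$, Lemma \ref{lem:disc} proves the positive half of (ii) for all exponents in $(1+\frac1n,2]$. Transposition gives the exponents in $[2,n+1)$.
\end{proof}

\section{Application to neural networks}

It remains to apply Theorem \ref{thm:main} to operators of rank one.

\begin{proof}{\em (of Theorem \ref{thm:NN})}:
In the positive cases Theorem \ref{thm:main} provides an operator \eqref{eq:net} with $M_i\in\cW$ and $\|A-g\otimes h\|\le\epsilon$. If $\langle f,h\rangle=1$, then $\|Af-g\|_p\le\epsilon\|f\|_p$. For real $f$ and $g$ this remains true when each $\lambda_i$ is replaced by its real part, which gives \eqref{eq:unif}.

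Conversely, suppose that \eqref{eq:unif} holds. By homogeneity, $\|Af-\langle f,h\rangle g\|_p\le\epsilon\|f\|_p$ for all real $f$ with $\langle f,h\rangle\ne0$, and by density for all real $f$. So $\|A-g\otimes h\|\le2\epsilon$ on the complex space. In the excluded cases the nonzero compact operator $g\otimes h$ has positive distance from $\cA_p(\cW)$ by Theorem \ref{thm:main}, and $\epsilon$ is at least half of this distance.
\end{proof}

\begin{rem}
Let $n\ge2$ and let $h$ be the indicator function of the unit ball. One network then approximates $g$ for all $f$ that have integral one over the ball and obey a fixed bound on $\|f\|_p$. Such a class may contain a normalized Gaussian and the normalized function $\mathrm{ReLU}(1-|x|^2)$, together with arbitrarily rough or distant perturbations of both. On the line this is impossible, although by \cite{PS} and \cite{aleksandrov} each single nonzero activation function is universal.
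\end{rem}

\begin{rem}
A closed subspace that is invariant under all rank-one operators is trivial. So for $n\ge3$ and $1+\frac1n<p<n+1$, the invariant subspace theorem of \cite{PS} holds in $L_p(\R^n)$ with translations and $\SL(\Z,n)$ alone. The negative half of Theorem \ref{thm:main} concerns approximation in operator norm only and does not produce invariant subspaces.
\end{rem}

\begin{rem}
Independence of the activation function requires many neurons. Write $A=\sum_{i=1}^N\mu_i\pi(a_i)$ with distinct affine maps $a_i$ of $\R^n$ and the corresponding isometries $\pi(a_i)$. Testing on a small ball around a generic point, as in Lemma \ref{lem:one}, gives
\[
\|A\|_e\ge\|\mu\|_p\ge N^{-1/q}\|\mu\|_1\ge N^{-1/q}\|A\| .
\]
The same argument applies to the transpose. By \eqref{eq:ess}, the bound $\|A-g\otimes h\|\le\epsilon<\|g\|_p\|h\|_q$ therefore forces
\[
N\ge\big(\epsilon^{-1}\|g\|_p\|h\|_q-1\big)^{\max(p,q)},
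\]
however smooth $g$ and $h$ are. We do not know whether this order is attained.
\end{rem}

{\small
\begin{thebibliography}{99}

\bibitem{aleksandrov} A.~B. Aleksandrov. On translation- and dilation-invariant subspaces of the space $L^p(\R^n)$, $0<p<1$. {\em J. Math. Sci. (N.Y.)}, 148:785--794, 2008.

\bibitem{BHV} B.~Bekka, P.~de~la Harpe, and A.~Valette. {\em Kazhdan's Property (T)}. Cambridge University Press, 2008.

\bibitem{BY} J.~Bourgain and A.~Yehudayoff. Expansion in $\SL_2(\R)$ and monotone expanders. {\em Geom. Funct. Anal.}, 23:1--41, 2013.

\bibitem{BI} R.~Boutonnet and A.~Ioana. Local spectral gap in the group of Euclidean isometries. {\em Int. Math. Res. Not.}, 2020. arXiv:1702.06323.

\bibitem{BISG} R.~Boutonnet, A.~Ioana, and A.~Salehi Golsefidy. Local spectral gap in simple Lie groups and applications. {\em Invent. Math.}, 208:715--802, 2017.

\bibitem{COU} L.~Clozel, H.~Oh, and E.~Ullmo. Hecke operators and equidistribution of Hecke points. {\em Invent. Math.}, 144:327--351, 2001.

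\bibitem{CW} R.~R. Coifman and G.~Weiss. {\em Transference Methods in Analysis}. CBMS Regional Conference Series 31, Amer. Math. Soc., 1977.

\bibitem{cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. {\em Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem{GN} A.~Gorodnik and A.~Nevo. Ergodic theory and the duality principle on homogeneous spaces. {\em Geom. Funct. Anal.}, 24:159--244, 2014.

\bibitem{HM} R.~E. Howe and C.~C. Moore. Asymptotic properties of unitary representations. {\em J. Funct. Anal.}, 32:72--96, 1979.

\bibitem{KM} D.~Y. Kleinbock and G.~A. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. {\em Ann. of Math.}, 148:339--360, 1998.

\bibitem{LY} A.~Lasota and J.~A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. {\em Trans. Amer. Math. Soc.}, 186:481--488, 1973.

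\bibitem{margulis} G.~A. Margulis. Finitely-additive invariant measures on Euclidean spaces. {\em Ergodic Theory Dynam. Systems}, 2:383--396, 1982.

\bibitem{PS91} J.~Park and I.~W. Sandberg. Universal approximation using radial-basis-function networks. {\em Neural Computation}, 3:246--257, 1991.

\bibitem{PV} S.~Popa and S.~Vaes. Cocycle and orbit superrigidity for lattices in $\SL(n,\R)$ acting on homogeneous spaces. In {\em Geometry, Rigidity, and Group Actions}. University of Chicago Press, 2011.

\bibitem{powers} R.~T. Powers. Simplicity of the $C^*$-algebra associated with the free group on two generators. {\em Duke Math. J.}, 42:151--156, 1975.

\bibitem{PS} S.~Probst and C.~Schneider. Improved universal approximation with neural networks studied via affine-invariant subspaces of $L_2(\R^n)$. Preprint, arXiv:2504.02445, 2025.

\bibitem{SW} E.~M. Stein and G.~Weiss. Interpolation of operators with change of measures. {\em Trans. Amer. Math. Soc.}, 87:159--172, 1958.

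\end{thebibliography}
}

\end{document}
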